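\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{conv}[theorem]{Convention}
\newtheorem{expl}[theorem]{Example}
\newtheorem{rmk}[theorem]{Remark}
\newtheorem{disc}[theorem]{Discussion}

\newcommand{\mch}{\mathcal{H}}
\newcommand{\eps}{\epsilon}
\newcommand{\ldim}{\mathsf{Ldim}}
\numberwithin{equation}{section}

\begin{document}

\title{Excellent sets in Littlestone classes via averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Malliaris and Moran proved that Littlestone (stable) classes have large $\eps$-excellent sets for every $\eps<\frac12$. One of their proofs rests on optimal regret bounds for online learning, the other on the VC theorem and Boolean closure. We show that a single averaging step can replace all of these tools. The proof uses only the definitions and improves the bounds. In Littlestone dimension $d$, every nonempty finite set of hypotheses has an $\eps$-excellent subset of density at least $(\eps(1-2\eps))^d$. The height of a shattered $\eps$-good tree, which Malliaris and Moran bounded by $O(d/(\frac12-\eps)^2)$, is $O(d\log\frac{1}{1/2-\eps})$, and this is sharp.
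\end{abstract}

\maketitle

Excellent sets are the pieces from which Malliaris and Shelah \cite{MS} built regular partitions of stable graphs. Their construction needs $\eps$ to be exponentially small in the Littlestone dimension $d$. The main theorem of Malliaris and Moran \cite[Theorem 3.1]{MM} removes this restriction: for every $\eps<\frac12$, each finite set $H$ of hypotheses has an $\eps$-excellent subset of size at least $\eps^c|H|$. Here $c$ is at most $d_\eps$, the largest height of a shattered $\eps$-good tree, and $d_\eps=O(d/(\frac12-\eps)^2)$. This note gives a short proof of the whole statement, with no appeal to outside results.

There are two contributions.

\begin{enumerate}
\item Existence of excellent sets: \S\ref{s:exist}. Informally, if a distribution splits a set into two large parts, then so does a single point, and a split by a point lowers the Littlestone dimension. This alone gives existence for every $\eps<\frac12$, with exponent $c\le d\log_2\frac{1}{1/2-\eps}$.

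\smallskip
\item The bound on $d_\eps$: \S\ref{s:ssp}. Informally, the same observation lets the usual Sauer--Shelah--Perles induction run on trees labeled by distributions.
\end{enumerate}

\section{Introduction}

We first describe the earlier arguments and say which ideas are borrowed. The proof itself can be read starting from \S\ref{s:prior}.

\subsection{Context from combinatorics}\label{s:comb}
A set is good if no vertex splits it into two large parts, and excellent if no good set does so by majority vote. In \cite[Claim 5.4]{MS}, a set is split repeatedly until an excellent piece appears. If this takes too long, the result is a deep tree labeled by good sets. A union bound then replaces each good set by one vertex which behaves correctly on all the leaves below it, contradicting stability. There are exponentially many leaves, which is why $\eps$ must be small. The extraction procedure described in the recent algorithmic work of Coregliano and Jeronimo \cite[\S2.1]{CJ} uses this union bound too.

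The closest precedent we know for our averaging step is the double counting behind the folklore ``symmetry lemma'' for pairs of good sets, so named by Terry and Wolf; see Conant and Terry \cite[\S3.2]{CT}. In particular, \cite[Remark 3.4]{CT} already derives a form of excellence from goodness: an $\eps$-good set cannot split a $\delta$-good set into two parts which both have density at least $\frac{\delta+2\eps}{1+2\eps}$. That threshold exceeds $\eps$ however small $\delta$ is, so it does not yield $\eps$-excellence. Lemma \ref{l:key} gives the threshold $\frac{\delta}{1-2\eps}$, which tends to $0$ with $\delta$.

\subsection{Context from online learning}
The first proof in \cite{MM} turns a shattered $\eps$-good tree of height $T$ into an adversary forcing regret $(\frac12-\eps)T$. It compares this with the regret bound $O(\sqrt{dT})$ of Alon et al.\ \cite{Alon}, which is proved using fractional covers and chaining. The more elementary regret bound of \cite{BPS} would cost a logarithmic factor. The second proof in \cite{MM} combines the VC theorem, duality, and closure of Littlestone classes under Boolean operations, and gives much weaker bounds.

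Our proof needs none of these results. Its counting step, Lemma \ref{l:count}, is modeled on the Sauer--Shelah--Perles lemmas for Littlestone dimension in \cite{BPS,RST,Bh}.

\subsection{Context from model theory}
Littlestone dimension is an instance of Shelah's $2$-rank \cite{Sh}, as Chase and Freitag pointed out \cite{CF}. The property of rank that we use is that it drops on at least one side of any split by a point. Descent on rank is classical. It drives Littlestone's learning algorithm \cite{L}, and it is used to find good sets in \cite[\S6]{MM}. We show that it also finds excellent sets.

\section{Definitions and a prior fact}\label{s:prior}

\begin{conv}
Throughout, $\mch$ is a nonempty class of functions $X\to\{0,1\}$, also viewed as subsets of $X$. We fix $0<\eps<\frac12$ and write
\[ \gamma=1-2\eps. \]
A \emph{distribution} is a probability measure $P$ on $X$ for which every $h\in\mch$ is measurable. For $A\subseteq\mch$, $x\in X$ and $i\in\{0,1\}$, let
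\[
A^x_i=\{h\in A: h(x)=i\},\qquad
A^P_i=\Bigl\{h\in A:\Pr_{x\sim P}[h(x)\ne i]\le\eps\Bigr\}.
\]
The sets $A^P_0$ and $A^P_1$ are disjoint. We identify a point $x$ with the distribution concentrated on it, for which the two notations agree.
\end{conv}

\begin{definition}\label{d:exc}
A distribution $P$ is \emph{$\eps$-good} if $\mch=\mch^P_0\cup\mch^P_1$. A nonempty finite $A\subseteq\mch$ is \emph{$\eps$-excellent} if
\[ \min\bigl(|A^P_0|,|A^P_1|\bigr)<\eps|A|\qquad\text{for every $\eps$-good $P$.} \]
\end{definition}

In \cite[Definition 2.2]{MM}, only uniform distributions on $\eps$-good sets are tested. Definition \ref{d:exc} implies that one, and is the stronger form which the first proof in \cite{MM} establishes.\footnote{Definition 3.3(4) of \cite{MM} is phrased differently, asking that $\Pr_{h\in A,\,x\sim P}[h(x)=1]\notin(\eps,1-\eps)$. The proofs there concern splitting, and the theorem has to be read that way. Indeed, let $X=\mathbb N\cup\{\top,\bot\}$ and $\mch=\{\{\top,n\}:n\in\mathbb N\}$, a class of dimension $1$. If $|A|\ge2$ and $\{\top,n\}\in A$, the $\eps$-good distribution with masses $\eps,\eps,\gamma$ on $\top,\bot,n$ makes this probability $\eps+\gamma/|A|\in(\eps,1-\eps)$.}

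\begin{definition}
A \emph{tree of height $T$} is a family of distributions $P_\eta$ indexed by the binary strings $\eta$ of length less than $T$. It is \emph{$\eps$-good} if every $P_\eta$ is. A hypothesis $h$ \emph{realizes} the branch $\rho=(\rho_0,\dots,\rho_{T-1})\in\{0,1\}^T$ if
\[ h\in\mch^{P_{\rho\upharpoonright t}}_{\rho_t}\qquad\text{for all }t<T. \]
A set $A\subseteq\mch$ \emph{shatters} the tree if each branch is realized by a member of $A$.

Let $\ldim(A)$ be the supremum of the heights of trees which are labeled by points and shattered by $A$. Let $d_\eps(A)$ be the same supremum over $\eps$-good trees, where goodness always refers to the whole class $\mch$. Both are $-1$ if $A=\emptyset$. Write $d_\eps=d_\eps(\mch)$.
\end{definition}

Both dimensions are monotone in $A$. A hypothesis realizes at most one branch of a given tree, so both lie between $0$ and $\log_2|A|$ when $A$ is finite and nonempty. The following is standard.

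\begin{fact}\label{f:drop}
Let $A\subseteq\mch$ be finite and nonempty.
\begin{enumerate}
\item[(a)] For each $x\in X$ there is $i$ with $\ldim(A^x_i)<\ldim(A)$.
\item[(b)] For each $\eps$-good $P$ there is $i$ with $d_\eps(A^P_i)<d_\eps(A)$.
\end{enumerate}
\end{fact}

\begin{proof}
Otherwise each side shatters a tree whose height is the dimension of $A$. Joining the two trees under a root labeled $x$, respectively $P$, gives a higher tree shattered by $A$.
\end{proof}

\section{Existence via averaging}\label{s:exist}

We can now state the result.

\begin{theorem}\label{t:main}
Let $0<\eps<\frac12$, let $\ldim(\mch)=d<\infty$, and let $H\subseteq\mch$ be finite and nonempty. Then:
\begin{enumerate}
\item $H$ has an $\eps$-excellent subset of size at least $(\eps(1-2\eps))^d\,|H|$.
\item $H$ has an $\eps$-excellent subset of size at least $\eps^{d_\eps}|H|$.
\item $d_\eps\le d\log_{4/3}\frac{1}{1/2-\eps}$.
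\end{enumerate}
\end{theorem}

Parts (2) and (3) give Theorem 3.1 of \cite{MM}, with $c(d,\eps)$ the largest value of $d_\eps$ among classes of dimension $d$, and they sharpen the estimate for $d_\eps$ in Corollary 3.8 there. Part (1) is the quickest route to existence. Since $\eps<\frac12$, its bound is at least $\eps^c|H|$ for $c=d\log_2\frac{1}{1/2-\eps}$.

The one ingredient beyond Fact \ref{f:drop} is the next lemma.

\begin{lemma}\label{l:key}
Let $A\subseteq\mch$ be finite and nonempty, and let $P$ be a distribution. There is $x\in X$ such that the sets $B_i=A^P_i\cap A^x_i$ satisfy
\[ |B_0|\ge\gamma|A^P_0|\qquad\text{and}\qquad|B_1|\ge\gamma|A^P_1|. \]
Moreover, $\ldim(B_i)<\ldim(A)$ for at least one $i$.
\end{lemma}

\begin{proof}
Let $e_i(x)$ be the fraction of $h\in A^P_i$ with $h(x)\ne i$, or $0$ if $A^P_i$ is empty. By the definition of $A^P_i$, the mean of $e_i$ under $P$ is at most $\eps$. So some $x$ has $e_0(x)+e_1(x)\le2\eps$, and then $|B_i|=(1-e_i(x))|A^P_i|\ge\gamma|A^P_i|$ for both $i$. The last assertion follows from Fact \ref{f:drop}(a), as $B_i\subseteq A^x_i$.
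\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}(1) and (2)]
Start with $A=H$. As long as $A$ is not $\eps$-excellent, choose an $\eps$-good $P$ with $|A^P_0|,|A^P_1|\ge\eps|A|$.

For (1), replace $A$ by a set $B_i$ from Lemma \ref{l:key} with $\ldim(B_i)<\ldim(A)$. This keeps at least an $\eps\gamma$-fraction of $A$. In particular $A$ stays nonempty, so the process stops after at most $d$ steps.

For (2), replace $A$ instead by a side $A^P_i$ with $d_\eps(A^P_i)<d_\eps(A)$, using Fact \ref{f:drop}(b). This keeps at least an $\eps$-fraction of $A$, and the process stops after at most $d_\eps$ steps.
\end{proof}

\begin{disc}
Part (2) is the splitting argument of \cite{MS} and \cite{MM}. What is different here is Lemma \ref{l:key}. The union bound in \cite{MS} looks for a point which agrees with $P$ on \emph{every} chosen leaf. We ask only for agreement on a $\gamma$-fraction of each side. There are then two errors to add up instead of about $2^d$, and the requirement $2^d\eps<1$ becomes $2\eps<1$.

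The lemma also says something about arbitrary classes. Call $A$ $\delta$-good if $\min(|A^x_0|,|A^x_1|)<\delta|A|$ for all $x$. Then $\min(|A^P_0|,|A^P_1|)<\frac{\delta}{\gamma}|A|$ for every distribution $P$. Thus \emph{every $\eps(1-2\eps)$-good set is $\eps$-excellent}.
\end{disc}

\begin{rmk}
The proofs in this section are unchanged if the members of $H$ carry positive weights and $|\cdot|$ denotes total weight. So they apply to stable graphs even when several vertices have the same neighborhood.
\end{rmk}

\section{A Sauer--Shelah--Perles lemma for good trees}\label{s:ssp}

It remains to bound $d_\eps$. We do so by counting realized branches.

\begin{lemma}\label{l:count}
Suppose each member of $A\subseteq\mch$ realizes a branch of a given tree of height $T$, and no two realize the same branch. Then
\[ |A|\le(3/2)^T(2/\gamma)^{\ldim(A)}. \]
\end{lemma}

\begin{proof}
We use induction on $T$. We may assume $A\ne\emptyset$, so $k=\ldim(A)\ge0$. If $T=0$, then $|A|=1$ and the bound holds.

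Let $T>0$ and let $P$ label the root, so that $A=A^P_0\cup A^P_1$. Lemma \ref{l:key} gives $i$ and $B_i\subseteq A^P_i$ with $|A^P_i|\le|B_i|/\gamma$ and $\ldim(B_i)\le k-1$. The inductive hypothesis applies to $A^P_{1-i}$ and to $B_i$, in the two subtrees of height $T-1$ below the root. Hence
\[
|A|\le|A^P_{1-i}|+\frac{|B_i|}{\gamma}
\le\Bigl(\frac32\Bigr)^{T-1}\left[\Bigl(\frac2\gamma\Bigr)^{k}+\frac1\gamma\Bigl(\frac2\gamma\Bigr)^{k-1}\right]
=\Bigl(\frac32\Bigr)^{T}\Bigl(\frac2\gamma\Bigr)^{k}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}(3)]
If $\mch$ shatters an $\eps$-good tree of height $T$, choose one hypothesis for each branch. Lemma \ref{l:count} gives $2^T\le(3/2)^T(2/\gamma)^d$. So $T\le d\log_{4/3}(2/\gamma)$, and $2/\gamma=\frac{1}{1/2-\eps}$.
\end{proof}

The theorem is now proved. We end the section by checking that (3) is sharp up to an absolute constant, for all $d\ge1$ and all $\eps$.

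\begin{expl}\label{e:sharp}
Let $m\ge1$ be the largest integer with $2^{m-1}\gamma\le1-\eps$. Let $X$ consist of two points $\top,\bot$ and all pairs $(j,u)$ with $1\le j\le d$ and $u\in\{0,1\}^m$. Let $\mch$ consist of the sets
\[ h_s=\{\top,(1,s_1),\dots,(d,s_d)\},\qquad s_1,\dots,s_d\in\{0,1\}^m. \]
All patterns occur on the $d$ points $(j,0^m)$, so $\ldim(\mch)\ge d$. In a shattered tree labeled by points, the labels on the all-ones branch are distinct members of one set $h_s\setminus\{\top\}$. So $\ldim(\mch)=d$.

For $1\le j\le d$ and $1\le\ell\le m$, let $P_{j,\ell}$ put mass $\eps$ on $\top$, mass $\gamma$ on each of the $2^{m-1}$ points $(j,u)$ with $u(\ell)=1$, and the remaining mass on $\bot$. The measure of $h_s$ is $\eps$ if $s_j(\ell)=0$ and $1-\eps$ if $s_j(\ell)=1$. Using one of these distributions at each level gives a shattered $\eps$-good tree of height $dm$. Finally, $2^m\gamma>\frac12$ by maximality of $m$, so $3m\ge m+2>\log_2(2/\gamma)$. Therefore
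\[ d_\eps\ge\frac d3\log_2\frac1{1/2-\eps}. \]
\end{expl}

\section{Some open problems}

Two quantitative questions are left unanswered here.

\begin{enumerate}
\item What is the best density in Theorem \ref{t:main}(1) as $\eps\to\frac12$? Example \ref{e:sharp} concerns the height of trees and does not bound the size of excellent sets.

\item For which $\eps$ can the density $\eps^d$ of \cite{MS} be guaranteed exactly? Since $(1-2\eps)^d\ge1-2\eps d$, Theorem \ref{t:main}(1) comes within a factor $2$ of it whenever $\eps\le\frac1{4d}$.
\end{enumerate}

\end{document}
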